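# How to Debate an Equal: When the Sensitivity Barrier Can and Cannot Be Broken

Claude

*Autonomous unpublished manuscript*

## Abstract

AI debate aims to let a human settle a complex claim by judging a few simple ones. Li, Xun, Chen and Brown-Cohen showed that a depth-$d$ argument whose steps have fractional block sensitivity $\rho$ can be checked at cost about $\rho^d$. They proved a matching lower bound for arguments with distinct leaves, and asked whether a critic who can solve the same problems as the prover can do better.

We answer this question in a query model. Each side presents a public decomposition tree of width $q$ and depth $d$, and the two trees compute the same function of the human judgments. The debaters share a solver that is guaranteed to be correct only on the tree of the side that is right.

If each tree has distinct leaves, the barrier can be broken. Monotone arguments cost at most $qd+1$ queries, whatever their sensitivity. For arbitrary aggregators and fixed $q\ge\rho\ge2$, the optimal worst-case cost is $\Theta(\lfloor\rho\rfloor^d)$. Parity is the only obstacle: the cost of every such pair of trees is determined, up to a factor $\mathrm{poly}(q,d)$, by the treewidth of graphs formed from its parity steps. If leaves may repeat, the barrier stands: $\Omega(\rho^d)$ queries are necessary for every fixed rational $\rho\ge2$, already at constant width.

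## 1 Introduction

An AI system can produce work that takes far longer to check than any human supervisor can spare. Debate [ICA18] addresses this by having two systems argue until their disagreement concerns one question that a human can answer.

Consider an agent, Alice, who reports that a large software release is safe. She splits this claim by component, then by subcomponent, down to individual human judgments. Her opponent Bob knows that the release is unsafe, but his analysis is organized by type of hazard. He may be unable to evaluate any of her intermediate claims, and so cannot tell which to challenge. This is the obfuscated arguments problem [Bar20].

Li, Xun, Chen and Brown-Cohen [LXCB26] let Bob choose his challenge at random. If each of the $d$ levels of Alice's argument has fractional block sensitivity at most $\rho$, their FBS debate exposes a false conclusion with probability at least $\rho^{-d}$. They also prove that $\Omega(\rho^d)$ judgments are needed when every step has fractional block sensitivity at least $\rho$ and the leaves are distinct.

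Their completeness theorem assumes that Alice can solve every sub-claim in some decomposition, while their lower bound gives Bob no such ability. They ask whether giving it to him would help. The difficulty is that a dishonest Alice will avoid the decomposition that Bob can solve. The judge then faces two arguments for opposite conclusions, and neither debater can be relied on to assess the other's.

### 1.1 Our Results

We study two public trees, of width at most $q$ and depth at most $d$, that compute the same function of the human judgments. The debater who is right can solve the nodes of its own tree. The cost of a protocol is the number of judgments and solver calls used by that debater and the judge.

Call a tree *$\rho$-stable* if every step has fractional block sensitivity at most $\rho$ at the true answers. Call an aggregator *unate* if it is monotone after negating some inputs.

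| Trees | Upper bound | Lower bound |
|---|---|---|
| Distinct leaves, unate aggregators | $qd+1$ | |
| Distinct leaves, honest tree $\rho$-stable, $q\ge\rho\ge2$ | $q^2\lfloor\rho\rfloor^d+1$ | $\lfloor\rho\rfloor^{d-1}/90$ |
| Repeated leaves, honest tree $\rho$-stable, $\rho=a/t\ge2$ with $a,t$ positive integers, $q\ge3a$ | $O(qd\rho^d)$ [LXCB26] | $\lfloor\rho^{d-3}\rfloor/45$, even if unate |
| Any fixed pair with distinct leaves and parity treewidth $w$ | $O((w+1)q^2d^3\log q)$ | $w/24$ |

Parity treewidth is defined in Section 3.3. The middle two lower bounds are worst-case over trees, and hold against an opponent as efficient as the honest debater. The last holds for every pair of trees, in the worst case over judgments and solvers.

The first row includes recursive majority votes decided by a single vote. With 99 voters per step, the lower bound of [LXCB26] is $\Omega(50^d)$, while equal debaters need at most $99d+1$ queries. There is no conflict, because the checker in that lower bound has no solver. The third row shows that for unrestricted trees, equal ability does not improve the base $\rho$ at all.

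### 1.2 Technical Overview

**The protocol in action.** Suppose the release is safe exactly when all of its checks pass. Bob says it is unsafe, so the judge can follow his tree down to a check that he says fails. The judge then follows Alice's tree to the same check, where consistency forces her to say that it passes. Neither debater was asked about the other's sub-claims.

If that check is itself a majority vote, and neither tree reuses evidence, then both trees contain the same vote among the same voters. The debaters must disagree about some voter, and the process continues.

**Why parity is different.** By a classical theorem on read-once formulas, only AND, OR and XOR can be regrouped. The walk above handles AND and OR. For XOR, place judgments on the edges of a bipartite graph, and let the debaters add them up from opposite sides. If their totals differ, some vertex has been summed incorrectly. We show that the treewidth governs the cost of deciding which side that vertex is on.

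In a $\rho$-stable tree, at most $\lfloor\rho\rfloor$ inputs of a step can pass to its output through XORs alone. This is the source of the floor.

**Reusing evidence.** With repeated leaves, the same hard graph can be covered by overlapping sub-claims, each containing a $1/\rho$ fraction of its parent's vertices. A threshold vote among them is $\rho$-stable even when $\rho$ is not an integer.

## 2 Related work

Debate was introduced by Irving, Christiano and Amodei [ICA18]. Their protocol is fast when both sides use one tree that the honest side can solve. Doubly-efficient debate [BIP24] has the honest debater carry out the whole computation. Prover-estimator debate [BIP+25] introduced stability, and Springer and van Wijland [SvW26] made its estimator constructive under further assumptions, retaining a cost polynomial in $\rho^d$. The closest work is [LXCB26], whose trees and solvability condition we adopt.

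Our protocol relies on the uniqueness of read-once decompositions, due to Kuznetsov [Kuz58] and Ashenhurst [Ash59]; see also [Aar03].

Our lower bounds use Tseitin systems. Chew and Heule [CH20] studied the contradiction between two orderings of one parity. Chew, de Colnet, Slivovsky and Szeider [CdCSS24] proved it hard for resolution under a random ordering, through the treewidth of its graph. Our parity graph extends theirs from paths to trees. Treewidth also governs the resolution width of bounded-degree Tseitin formulas [GTT20].

Lemma 5.3 is a randomized form of the standard adversary that keeps the odd charge in a large component [Urq87]. Göös and Pitassi [GP14] proved randomized lower bounds for *finding* a violated vertex. We need a bound for deciding its side, on every parity graph.

## 3 Preliminaries

### 3.1 Decomposition trees

Human judgment is an oracle $\mathcal O$ mapping questions to bits. A *decomposition tree* has a question at each leaf and a Boolean *aggregator* $\phi_u$ at each internal node $u$. Every node thus computes a function of $\mathcal O$. Trees have depth at most $d\ge1$ and at most $q\ge2$ children per node. A tree has *distinct leaves* if no question occurs in it twice.

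A set of inputs is a *sensitive block* of $\phi$ at $z$ if flipping those inputs changes $\phi(z)$. The fractional block sensitivity $\mathrm{fbs}_z(\phi)$ is the least total of nonnegative input weights that give every sensitive block weight at least 1. A tree is *$\rho$-stable at $\mathcal O$* if $\mathrm{fbs}_z(\phi_u)\le\rho$ for every internal $u$, where $z$ lists the true values of its children.

### 3.2 Debate between equals

**Definition 3.1.** A *dispute* is a pair of public trees $(\mathcal T_0,\mathcal T_1)$ whose roots compute the same nonconstant function $F$ of the oracle. Debater $b$ argues that $F(\mathcal O)=b$, and is *honest* if this is true. Alice is debater 1 and Bob is debater 0.

A *solver* $S$ assigns a bit to each node of each tree. The pair $(\mathcal O,S)$ is *admissible* if $S$ is correct at every node of $\mathcal T_{F(\mathcal O)}$.

Two decompositions of one claim compute the same function whenever their steps are valid for every oracle. Admissibility is the solvability condition of [LXCB26], with the solver now available to both sides.

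**Definition 3.2.** A *protocol* consists of a judge, who may query $\mathcal O$, and a strategy for each debater, who may query $\mathcal O$ and $S$. All may be randomized and may communicate freely.

The protocol is *correct* on a class of admissible pairs if, on each pair, the judge outputs $F(\mathcal O)$ with probability at least $2/3$ whenever the honest debater follows its strategy, whatever the opponent does. Its *cost* is the maximum total number of queries made by the judge and the honest debater.

When no class is named, we mean all admissible pairs. On the class where the honest tree is $\rho$-stable, running FBS debate $O(\rho^d)$ times on Alice's tree gives cost $O(qd\rho^d)$.

### 3.3 The structure of trees with distinct leaves

A function $h$ of $k\ge3$ bits is *prime* if it cannot be written as $h'(g(z_A),z_{[k]\setminus A})$ with $g$ Boolean-valued and $1<|A|<k$.

**Theorem 3.3** ([Kuz58, Ash59])**.** *Let $f$ depend on at least two variables. Then $f=h(g_1,\dots,g_k)$ for some $k\ge2$ and nonconstant $g_i$ on disjoint variables, where either*

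- *$h$ is prime, or*
- *$h$ is AND, OR or XOR, and no $g_i$ arises by that same operation from two nonconstant functions on disjoint variables.*

*The type (prime, AND, OR or XOR) is determined by $f$. The $g_i$ are determined up to order and negation.*

Let both trees of a dispute have distinct leaves. We first *normalize* them. Hard-wire constant nodes and delete ignored children. Negate nodes so that all vanish on the all-zero oracle, exchanging the debaters' names if the root is negated. Then contract nodes with one child. These operations preserve stability and unateness, and afterwards every node depends on all the questions below it.

Next, *refine* each tree by splitting every aggregator into a read-once formula of *gates*, each binary or prime. Choose signs so that the new nodes also vanish on the all-zero oracle. Our results hold for any such refinement. A refined tree has depth at most $qd$ and fewer than $q^d$ gates.

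A binary gate is either XOR or *rigid*, meaning that one output value, its *rigid value*, forces both inputs. Define the *cluster* of a gate $u$ as follows.

- If $u$ is prime, the cluster is $u$ alone.
- If $u$ is XOR, it consists of all gates reachable downward from $u$ along XOR gates only.
- If $u$ is rigid, it contains $u$ and, recursively, each rigid child whose rigid value is the value forced on it by its parent's rigid value.

The *factors* of a cluster are the nodes outside it that feed into it.

**Lemma 3.4.** *Suppose gates $u_0,u_1$ of the two refined trees compute the same function. Then they are of the same kind, with the same rigid value if rigid. Their factors can be paired so that partners compute the same function, and the two clusters compute the same function of these factors.*

*Proof.* A prime gate computes a function of prime type. A binary gate computes a function of type XOR, AND (rigid value 1) or OR (rigid value 0), as one sees by splitting its two operands for as long as possible. This proves the first assertion.

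Negation exchanges the types AND and OR and preserves the others. An XOR cluster writes $f$ as an XOR of factors, none of type XOR. A rigid cluster with rigid value $c$ gives
$$[f=c]=\bigwedge_i[g_i=a_i],$$
where by maximality no conjunct has type AND. So each of the three kinds of cluster displays the representation of Theorem 3.3, for $f$ or its negation.

The factors therefore agree up to order and negation. Since all vanish on the all-zero oracle, partners are equal. Finally, the factors are nonconstant and use disjoint questions, so they take every combination of values. This gives the last assertion. ∎

Call the two roots *matched*, and recursively call the paired factors of matched gates matched. The clusters of matched gates partition the gates of each tree.

**Definition 3.5.** The *parity graph* of a matched pair of XOR gates has the gates of the two clusters as vertices. It has an edge for each wire inside a cluster. It also has a *factor edge* for each pair of partners, joining the two gates they feed.

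The *parity treewidth* $w$ of the dispute is the largest treewidth of a parity graph. The *parity size* $\chi$ is the largest number of factors of an XOR cluster. If there is no XOR gate, set $w=0$ and $\chi=1$.

A parity graph is a connected multigraph of maximum degree at most 3. By Lemma 3.4, $\chi$ depends only on $F$.

We use three standard facts about treewidth.

- **Minors.** Taking a minor does not increase treewidth.
- **Separators** [RS86]. An $N$-vertex graph of treewidth at most $w$ has a set of at most $w+1$ vertices whose removal leaves components of size at most $N/2$.
- **Brambles** [ST93]. A graph of treewidth $w$ has a family of connected vertex sets, any two intersecting or joined by an edge, such that no set of at most $w$ vertices meets them all.

## 4 Protocol

In this section both trees have distinct leaves and have been normalized and refined. We call the nodes present before refinement *original*.

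Debater $b$ starts by claiming the value $b$ for its root. To *open* an original node, the judge asks the owner of the tree for the values of its children. The owner loses unless they aggregate to the value already claimed for the node. The prescribed strategy is to answer with $S$, using at most $q$ calls.

To *read* a node of a refined tree, the judge opens, from the top down, every unopened original node whose formula contains a gate strictly above it. The judge then computes its value from the claims. Readings satisfy every gate's relation, and the honest debater's readings are true.

> **Two-Tree Debate Protocol**
>
> **State:** a matched pair $(u_0,u_1)$ with different readings, initially the roots.
>
> **At prime or XOR gates:** Read all factors of both clusters. Move to partners with different readings.
>
> **At rigid gates:** Take the tree whose reading is not the rigid value. Read the two inputs of the current gate, and descend to one whose reading is not its forced value. Repeat until a factor is reached. Read its partner and move to this pair.
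>
> **At leaves:** Query $\mathcal O$ on the common question. The debater whose reading agrees wins.

**Theorem 4.1.** *On every dispute with distinct leaves and every admissible pair, the honest debater wins with certainty, and the judge makes at most one query. The cost is at most*

1. *$qd+1$, if the aggregators of either tree are unate;*
2. *$q^2d\chi+1$, in general;*
3. *$q^2\lfloor\rho\rfloor^d+1$, if the honest tree is $\rho$-stable at $\mathcal O$ and $\rho\ge2$.*

*Proof.* We first check that each move exists. Matched clusters compute the same function of their factors, so different outputs imply different readings at some pair of partners.

In the rigid case, write $[f=c]=\bigwedge_i[g_i=a_i]$. Each gate on the walk has a reading other than its rigid value, so the walk continues to a factor with reading $1-a_i$. The other tree has reading $c$ at the top, which forces the reading $a_i$ at the partner.

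The protocol thus reaches a question with two different readings, unless the opponent has already lost. The honest reading is the true one.

For the cost, we may assume the run reaches a leaf, since an opponent who loses early could have continued consistently. Call the original internal nodes above the final leaf the *spine*. It has at most $d$ nodes. Prime and rigid steps open only spine nodes. An XOR step opens only spine nodes and nodes whose formulas contain a gate of the cluster.

(1) Suppose the formula of an aggregator contains an XOR gate. The formula is read-once and each gate depends on all its inputs. Fixing all inputs but one on each side of that gate therefore yields, for suitable fixed values, $z_i\oplus z_j$ or its negation. Hence a unate tree has no XOR gates, and by Lemma 3.4 neither does the other tree. Only the spine is opened.

(2) There are at most $qd$ steps, and an XOR cluster has at most $\chi-1$ gates. So at most $d+qd(\chi-1)\le qd\chi$ nodes are opened in each tree.

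(3) Put $\kappa=\lfloor\rho\rfloor$. Let $v$ be an opened node of the honest tree off the spine, and let $v'$ be an opened child of $v$. The formula of $v'$ meets an XOR cluster whose top gate belongs to a spine node. That cluster contains the entire path from the input $v'$ to the output of the formula of $v$. Flipping this one input therefore always flips $\phi_v$.

Each such input needs weight at least 1 in the definition of fbs, so $v$ has at most $\kappa$ opened children. Consequently an off-spine node at depth $i$ has at most $\sum_{j<d-i}\kappa^j\le\kappa^{d-i}$ opened nodes in its subtree. The total number of opened nodes is at most
$$\sum_{i=1}^d\bigl(1+(q-1)\kappa^{d-i}\bigr)\le q\kappa^d. \qquad∎$$

When the two trees group a parity in similar ways, reading every factor is wasteful.

**Theorem 4.2.** *Every dispute with distinct leaves and parity treewidth $w$ has a deterministic protocol of cost $O((w+1)q^2d^3\log q)$.*

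*Proof.* We change only the XOR step. Let $G$ be the parity graph. Give its two top gates *charges* equal to their readings, and all other gates charge 0. Reading a wire means reading its lower gate. Reading a factor edge means reading both partners; if they differ, the step ends by moving to them.

Suppose all edges leaving a vertex set $U$ have been read without a disagreement. Call $U$ *odd* if its charges and the values of those edges sum to 1 modulo 2. The whole vertex set is odd. A single vertex is never odd, since readings satisfy its gate.

Start with $U=V(G)$. Choose a separator $Y$ of $G[U]$ with $|Y|\le w+1$, and read all edges meeting $Y$. If no disagreement appears, partition $U$ into the single vertices of $Y$ and the components of $G[U]-Y$. The parities of these parts add up to that of $U$, so some component is odd. Replace $U$ by it and repeat.

The size of $U$ at least halves each time, so a disagreement appears within $\log_2(2q^d)+1$ rounds. A round reads at most $3(w+1)$ edges, each costing the honest debater at most $qd$ calls. There are at most $qd$ XOR steps, and all other steps together cost at most $qd+1$. ∎

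**Remark 4.3.** The protocol of Theorem 4.1 need not inspect the whole trees. Suppose they are given normalized, and the judge can list a node's children, obtain its truth table, and test whether a question lies below it. Aggregators can then be refined on demand. A factor's partner is found by taking any question below it and following the other tree toward that question until the cluster ends. This takes $2^{O(q)}\mathrm{poly}(d)$ operations per opened node.

## 5 Lower Bound

We prove two theorems. The first shows that Theorem 4.2 is optimal for each pair of trees, and that Theorem 4.1(2) is optimal for each tree against its worst opposing tree, both up to a factor $\mathrm{poly}(q,d)$.

**Theorem 5.1.**

1. *Every correct protocol for a dispute with distinct leaves and parity treewidth $w$ has cost at least $w/24$.*
2. *Let $\mathcal T$ have distinct leaves and compute a nonconstant function of parity size $\chi$. There is a tree $\mathcal T'$ for the same function, with distinct leaves, width at most $q$ and depth at most $2d$, such that every correct protocol for $(\mathcal T,\mathcal T')$ has cost $\Omega(\chi)$.*

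The second determines the base of the exponent for stable trees.

**Theorem 5.2.** *There are disputes with the following properties. The cost bounds apply to every protocol that is correct on the admissible pairs whose honest tree is $\rho$-stable.*

1. *For $\rho\ge2$ and $d\ge2$: distinct leaves, width $\lfloor\rho\rfloor$, depth $d$, and cost at least $\lfloor\rho\rfloor^{d-1}/90$.*
2. *For positive integers $a,t$ with $\rho=a/t\ge2$, and $d\ge3$: unate aggregators, width at most $3a$, depth at most $d$, and cost at least $\lfloor\rho^{d-3}\rfloor/45$.*

*These bounds hold even when the solver is a fixed public program making at most $\lfloor\rho\rfloor$ oracle queries per call, and the opponent merely runs its prescribed strategy within the same query budget.*

Both theorems follow by hiding a single error in one of the two trees.

**Setup.** Let $G$ be a connected loopless multigraph whose vertex set $V$ is partitioned into $V_0,V_1$. Fix charges $c:V\to\mathbb F_2$ with sum 1. An edge assignment $y$ *violates* $v$ if $c(v)+\sum_{e\ni v}y_e=1$. Since $G$ is connected, for every $v$ some assignment violates only $v$. Let $\mu_v$ be uniform on these assignments.

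An *$r$-local encoding* of $G$ into a class of admissible pairs is a map $y\mapsto(\mathcal O_y,S_y)$ with two properties:

- Each query to $\mathcal O_y$ or $S_y$ can be answered with at most $r$ queries to $y$.
- If $y$ violates no vertex of $V_b$, then $(\mathcal O_y,S_y)$ is in the class and $F(\mathcal O_y)=b$.

**Lemma 5.3 (A hidden error).** *Suppose a protocol of cost $m$ is correct on a class into which $G$ has an $r$-local encoding. For each set $R$ of at most $2rm$ edges, let $K(R)$ be a component of $G-R$, with $K(R')\subseteq K(R)$ whenever $R\subseteq R'$. Then for any distributions $\pi_0$ on $V_0$ and $\pi_1$ on $V_1$, some such $R$ satisfies*
$$\pi_0(V\setminus K(R))+\pi_1(V\setminus K(R))\ge\tfrac13.$$

*Proof.* Run the judge with both prescribed strategies, making a debater resign if it would exceed $m$ queries. On pairs in the class, the honest debater never resigns and at most $2m$ queries are made in total. We obtain an algorithm making at most $2rm$ edge queries, which we may take to be distinct. Under $\mu_v$ it outputs 1 with probability at least $2/3$ if $v\in V_0$, and at most $1/3$ if $v\in V_1$.

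We construct a *reference run* that does not depend on $v$. Let $R$ be the set of edges queried so far. Call a component of $G-R$ odd if its charges and the answers on edges leaving it sum to 1. We maintain that $K(R)$ is the only odd component.

If the next query $e$ is not a bridge of $G-R$, answer with a fair coin. The components and their parities do not change. If $e$ is a bridge, it splits a component into two parts. Their parities sum to the old parity, and changing the answer flips both. Since $K(R\cup\{e\})\subseteq K(R)$, exactly one answer maintains the invariant, and we give that answer.

Now consider a run under $\mu_v$. A non-bridge lies on a cycle of unqueried edges. Flipping this cycle preserves $\mu_v$ and all earlier answers, so the answer is again a fair coin. At a bridge, the answer is determined by the fact that the only odd component is the one containing $v$.

Couple the two runs by using the same coins. They coincide whenever $v\in K(R)$ at the end of the reference run, since then $v$ lay in the chosen component throughout. Their probabilities of outputting 1 thus differ by at most $\Pr_{\rm ref}[v\notin K(R)]$. Averaging over $\pi_0$ and $\pi_1$ and applying the triangle inequality gives
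$$\tfrac13\le\mathbb E_{\rm ref}\bigl[\pi_0(V\setminus K(R))+\pi_1(V\setminus K(R))\bigr].\qquad∎$$

We also need expanders. For every $n\ge1$ and $\Delta\ge4$ there is a $\Delta$-regular bipartite multigraph $H_{n,\Delta}$ with $n$ vertices per side and second eigenvalue at most $2\sqrt{\Delta-1}$ [MSS18]. By the spectral bound on edge expansion, the number of edges leaving a set $U$ of at most $n$ vertices is at least
$$\tfrac12\bigl(\Delta-2\sqrt{\Delta-1}\bigr)|U|\ge\Delta|U|/15.$$

**Lemma 5.4.**

1. *Deleting fewer than $n\Delta/45$ edges from $H_{n,\Delta}$ leaves a component that misses fewer than $n/3$ vertices.*
2. *The treewidth of $H_{n,\Delta}$ is at least $n/45-1$.*
3. *If $H_{n,\Delta}$, with its sides as $V_0,V_1$, has an $r$-local encoding into a class, then every protocol correct on that class costs at least $n\Delta/(90r)$.*

*Proof.* (1) By expansion, any union of components with at most $n$ vertices has fewer than $n/3$. If every component had at most $n$ vertices, adding components one at a time would produce a union of size in $[n/3,2n/3)$, a contradiction. So one component has more than $n$ vertices, and the others together have fewer than $n/3$.

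(2) Deleting the edges at a balanced separator leaves no component larger than $n$. By (1), the separator has at least $n/45$ vertices.

(3) If $2rm<n\Delta/45$, let $K(R)$ be the component from (1) and let $\pi_0,\pi_1$ be uniform. Since $K(R)$ is the only component with more than $n$ vertices, it has the required nesting property. The sum in Lemma 5.3 equals $|V\setminus K(R)|/n<1/3$, a contradiction. ∎

**Proof of Theorem 5.1(1).** Assume $w\ge1$. Let $G$ be a parity graph of treewidth $w$, belonging to matched gates $u_0,u_1$ that compute $g$. Let $V_b$ be the cluster of $u_b$.

*The encoding.* Fix all questions outside $g$ so that $F=g\oplus s$ for a constant $s$. Put charge $b\oplus s$ on $u_b$ and 0 elsewhere. For each factor edge $e$, choose assignments $\alpha_e^0,\alpha_e^1$ to the questions of that factor, giving it values 0 and 1. The oracle $\mathcal O_y$ uses $\alpha_e^{y_e}$.

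On tree $b$, the solver $S_y$ returns:

- the true value, at a node within a factor or a node involving no question of $g$;
- $y_e$, at a gate of $V_b\setminus\{u_b\}$ with outgoing wire $e$;
- the value the node would have if $g=b\oplus s$, at $u_b$ and its ancestors.

Each answer depends on at most one edge. If no vertex of $V_b$ is violated, induction up the cluster shows that all answers on tree $b$ are true and that $F=b$. Nodes removed by normalization either copy another node up to negation or involve only fixed questions, so $S_y$ extends to them. The encoding is therefore 1-local.

*The components.* Let the protocol have cost $m$. We may assume $2m\le w$. Take a family of sets as in the bramble theorem, and let $W$ be a smallest vertex set meeting all its members. Then $|W|\ge w+1$.

Designate one endpoint of each edge, and let $Y(R)$ be the set of designated endpoints of $R$. For $|R|\le2m$, some members of the family avoid $Y(R)$. These members are connected and pairwise touch in $G-R$, so they lie in one component, which we call $K(R)$. Enlarging $R$ can only shrink $K(R)$. The set $Y(R)\cup(W\cap K(R))$ meets every member, so minimality of $W$ gives
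$$|W\setminus K(R)|\le|R|.$$

*The distributions.* From each gate $v$, follow its left input and then only right inputs, until a factor edge has been crossed. This path ends at a gate $v'$ of the other cluster. Paths starting in the same cluster are edge-disjoint, because the start is recovered from any edge by climbing that cluster until a left input has been traversed. So each edge lies on at most two paths.

Choose $v\in W$ uniformly, and let $\pi_b$ be the distribution of whichever of $v,v'$ lies in $V_b$. If $v'\notin K(R)$, then either $v\notin K(R)$ or the path meets $R$. This happens for at most $3|R|$ choices of $v$. Lemma 5.3 now gives
$$\frac13\le\frac{4|R|}{|W|}\le\frac{8m}{w+1}.\qquad∎$$

**Proof of Theorem 5.1(2).** A nonconstant $F$ needs at least one query, so assume $\chi\ge4$. Take an XOR cluster with $\chi$ factors. Repeatedly choose a lowest gate with at least four remaining factors below it, and remove it together with everything remaining below it. Gates are binary, so each removal takes at most six factors. We obtain $n\ge(\chi-3)/6$ disjoint connected pieces of the cluster, each fed by at least four factors.

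Form $\mathcal T'$ by permuting the factors of this cluster, which preserves the function. Choose the permutation so that, for each edge $(i,j)$ of $H_{n,4}$, a separate factor of piece $i$ moves to piece $j$. Contracting the pieces exhibits $H_{n,4}$ as a minor of the resulting parity graph. Lemma 5.4(2) and part (1) give cost $\Omega(\chi)$.

To bound the width and depth, cut the original aggregators at the factors before permuting. Each factor is then a tree of depth at most $d$ attached at depth at most $d$, and no node has more than $q$ children. ∎

**Proof of Theorem 5.2.** In both parts the questions are the edges of $H_{n,\Delta}$, the oracle is $\mathcal O_y=y$, and $F$ is the parity of all edges. Put charge 1 on one vertex of $V_1$ and 0 elsewhere, so that the charges on $V_b$ sum to $b$.

(1) Let $\kappa=\lfloor\rho\rfloor$, $\Delta=\kappa^2$ and $n=\kappa^{d-2}$. Let $\mathcal T_b$ be the complete $\kappa$-ary XOR tree of depth $d$ in which each node of height 2 sums the edges at one vertex of $V_b$. Its leaves are distinct, and every aggregator has fractional block sensitivity $\kappa$.

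At a node of height at least 2, the solver returns the sum of the charges of the vertices it covers. It evaluates lower nodes directly. If $V_b$ has no violation, the solver is correct on $\mathcal T_b$ and $F=b$. This encoding is $\kappa$-local, and Lemma 5.4(3) gives cost at least $\kappa^{d-1}/90$.

(2) Let $\Delta=4$ and $n=\lfloor\rho^{d-3}\rfloor$. Let $\delta_v$ indicate that $v$ is violated. For a list $A$ of vertices, define
$$\mathrm{Any}(A)=\bigvee_{v\in A}\delta_v,\qquad \mathrm{Odd}(A)=\bigoplus_{v\in A}\delta_v.$$
For every oracle, $F=b\oplus\mathrm{Odd}(V_b)$. We take this as the root of $\mathcal T_b$.

*The trees.* Given a list $A$ of length $s\ge2$, cut it at the positions $\lfloor is/a\rfloor$ into parts $A_1,\dots,A_a$. Let $I_j$ be the union of $t$ cyclically consecutive parts starting at $A_j$. Then $|I_j|\le\lceil s/\rho\rceil<s$, and each vertex lies in exactly $t$ of the lists $I_j$. Writing $\mathrm{Thr}_t$ for "at least $t$ inputs are 1", we have for every oracle
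$$\mathrm{Any}(A)=\mathrm{Thr}_t\bigl(\mathrm{Any}(I_1),\dots,\mathrm{Any}(I_a)\bigr),$$
$$\mathrm{Odd}(A)=\mathrm{Thr}_t\bigl(\mathrm{Any}(I_1),\dots,\mathrm{Any}(I_a)\bigr)\wedge\bigoplus_{i=1}^a\mathrm{Odd}(A_i).$$
Use each right-hand side as a single aggregator, hard-wiring empty lists to 0. For a list of length one, compute $\delta_v$ by a depth-2 tree of binary parities, negated at the top if $c(v)=1$.

To make the aggregators unate, write every parity as the OR of its minterms. Supply each of its inputs twice, using one copy for positive occurrences and the other for negated occurrences. The width is at most $3a$.

Since $\rho\ge2$, after $j$ levels every list has length less than $n/\rho^j+2$. Lengths are therefore at most 2 after $d-3$ levels and at most 1 after $d-2$ levels. The depth is at most $d$.

*Stability.* Suppose $V_b$ has no violation. Then all Any and Odd values in $\mathcal T_b$ are 0. A sensitive block of either displayed aggregator must contain at least $t$ of its Any inputs. Weight $1/t$ on each of these inputs shows that $\mathrm{fbs}\le a/t=\rho$.

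Each bottom aggregator is an OR of two terms with two literals each. Its value is certified by two inputs: a true term, or a false literal from each term. Weight 1 on these two inputs gives $\mathrm{fbs}\le2\le\rho$.

*The solver.* It returns $b$ at the root of $\mathcal T_b$ and 0 at all other Any and Odd nodes. It evaluates each remaining node directly, with at most two queries. When $V_b$ has no violation, it is correct on $\mathcal T_b$ and $F=b$. This encoding is 2-local, so Lemma 5.4(3) gives cost at least $n/45$.

In both parts, the only opponent used is the one in the proof of Lemma 5.3. ∎

## 6 Discussion and Open Problems

Between equal debaters, the cost of an argument depends on whether it reuses evidence. With distinct leaves, sensitivity matters only through the parities that it permits. With unrestricted reuse, the base $\rho$ of FBS debate cannot be improved for any rational $\rho\ge2$.

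Our protocols require the side that is right to have a solvable tree. If it does not, they give no guarantee, whereas FBS debate remains sound. The assumption of distinct leaves can be relaxed somewhat: if only $k$ questions are repeated within a tree, the judge can query and hard-wire them first, adding $k$ to the cost.

Two questions remain. The unate trees of Theorem 5.2(2) use each judgment exponentially many times in $d$. Do unate disputes cost $\mathrm{poly}(q,d)$ when each judgment is used only a bounded number of times? And is there a parameter that characterizes each dispute with repeated leaves, as parity treewidth does for distinct leaves?
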